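\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cP}{{\mathfrak P}}
\newcommand{\cM}{{\mathfrak M}}
\newcommand{\cD}{{\mathfrak D}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\F}{{\cal F}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The Limits of Uniqueness of\\ Kusuoka Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pichler and Shapiro proved that on a nonatomic space every real valued law invariant coherent risk measure on $L_p$, $p<\infty$, has a smallest closed Kusuoka set. We determine how far this extends to spaces with atoms, for risk measures that have a Kusuoka representation and after identifying mixing measures that the space cannot distinguish. The statement remains true only for spaces consisting of finitely many equally likely atoms. If the measures must be nondominated and the supremum attained, uniqueness is recovered on exactly two further families: two-point spaces, and finite spaces with probabilities proportional to $(1,\dots,1,2)$.

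Two constructions show the extent of the failure. Shortest Kusuoka representations encode shortest disjunctive normal forms, and minimizing the number of measures is $\Sigma_2^{\rm p}$-complete already when every scenario has weight one or two. On suitable spaces of $n$ almost equally likely atoms, a comonotone additive risk measure needs $(1-O(1/n))\,n!$ measures. This is asymptotically the largest possible number, while for equal probabilities one measure suffices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Kusuoka representation \cite{Kusuoka} expresses a law invariant coherent risk measure as a supremum of mixtures of Average Values-at-Risk. The same risk measure can have many such representations. Shapiro \cite{Shapiro} proved that a representation by a single mixture is unique. Pichler and Shapiro \cite[Theorem 2.2]{PS} then proved that every real valued law invariant coherent risk measure on $L_p$, $p<\infty$, has a smallest closed set of mixing measures. Both results concern nonatomic probability spaces.

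Work on spaces with atoms has concentrated on existence. A representation may fail to exist (cf.~\cite[p.~63]{PR} and \cite[Section 3]{PS}), and Noyan and Rudolf \cite{NR} introduced a class of risk measures for which one is available on every space. Finite spaces with equal probabilities are well understood. There a representation always exists, and a comonotone additive risk measure is a single mixture (see \cite{ACJP} and \cite[Section 2.3]{Kania} for recent accounts). We know of no earlier result that says on which spaces the uniqueness theorem holds, or how many measures may be needed when the probabilities are unequal.

We answer both questions, always for risk measures that do have a representation. The uniqueness theorem holds precisely on nonatomic spaces and on finite spaces with equal probabilities. Since dominated measures can be discarded (cf.~\cite[Section 4]{PS}), one may try to repair it by admitting only nondominated ones. We show that this adds exactly two families of finite spaces. We then show that finding a shortest representation contains the minimization of Boolean formulas in disjunctive normal form. Finally, an arbitrarily small change of $n$ equal probabilities can raise the number of measures needed for comonotone additive risk measures from $1$ to $(1-O(1/n))\,n!$.

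\medskip
Let $(\Omega,\F,P)$ be an arbitrary probability space, fix $p\in[1,\infty)$ and put $\Z:=L_p(\Omega,\F,P)$. We call the space \emph{finite} if it is a union of finitely many atoms, and then denote their probabilities by $p_1,\dots,p_n>0$. A space that is not finite has events of arbitrarily small positive probability.

A functional $\rho:\Z\to\bbr$ is a \emph{coherent risk measure} \cite{ADEH} if it is monotone, convex and positively homogeneous, and $\rho(Z+a)=\rho(Z)+a$ for $a\in\bbr$. Every such functional is norm continuous \cite{RS}. With $F_Z^{-1}$ the quantile function of $Z$, the Average Value-at-Risk is
\[
\avr_\alpha(Z):=\frac1{1-\alpha}\int_\alpha^1F_Z^{-1}(t)\,dt,\qquad \alpha\in[0,1).
\]
Let $\cP$ be the set of probability measures on $[0,1)$. We say that $\rho:\Z\to\bbr$ is \emph{representable} if
\begin{equation}\label{kus}
\rho(Z)=\sup_{\mu\in\cM}\int\avr_\alpha(Z)\,d\mu(\alpha),\qquad Z\in\Z,
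\end{equation}
for some $\cM\subset\cP$. Such a $\rho$ is coherent and law invariant. Our positive results cover all representable risk measures. Our counterexamples are maxima of finitely many spectral risk measures with bounded spectral functions, so they are also \emph{regular} in the sense of \cite[Definition 3.1]{PS}, for every $p$.

\medskip
Section~\ref{sec:closed} identifies the spaces on which smallest closed Kusuoka sets exist. Section~\ref{sec:nondom} does the same for representations by nondominated measures. Section~\ref{sec:size} contains the two lower bounds, and Section~\ref{sec:concl} concludes.

\section{Uniqueness of closed Kusuoka sets}
\label{sec:closed}

In the presence of atoms, different measures $\mu$ can define the same mixture in \eqref{kus} (cf.~the discussion after \cite[Corollary 3.1]{PS}). We first remove this trivial source of nonuniqueness.

A \emph{distortion} is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The formula
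\[
g_\mu(t):=\int\min\Big\{1,\frac t{1-\alpha}\Big\}\,d\mu(\alpha)
\]
maps $\cP$ bijectively onto the set of distortions. For $g=g_\mu$ the integral in \eqref{kus} equals
\begin{equation}\label{choq}
\rho_g(Z):=\int_0^\infty g\big(P(Z>z)\big)\,dz+\int_{-\infty}^0\Big[g\big(P(Z>z)\big)-1\Big]dz
\end{equation}
(cf.~\cite[Section 4.6]{FS}). This functional depends only on the values of $g$ on
\[
R:=\{P(A):A\in\F\},
\]
and it determines these values, because $\rho_g(\ind_A)=g(P(A))$.

\begin{definition}
Let $\cD$ be the set of restrictions of distortions to $R$, with the uniform metric. A set $G\subset\cD$ is a {\rm Kusuoka set} of $\rho$ if $\rho(Z)=\sup_{g\in G}\rho_g(Z)$ for all $Z\in\Z$. It is {\rm exact} if the supremum is attained for every $Z$.
\end{definition}

Thus two measures are identified precisely when their mixtures agree on $\Z$. On a nonatomic space $R=[0,1]$, and nothing is identified. On a finite space $\cD$ is a polytope. The largest Kusuoka set of a representable $\rho$ is
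\[
\Gamma=\Gamma(\rho):=\{g\in\cD:\rho_g\le\rho\}.
\]

\begin{proposition}\label{pr:compact}
Let $\rho$ be representable. Then $\Gamma$ is compact, and $g\mapsto\rho_g(Z)$ is continuous on $\Gamma$ for every $Z\in\Z$. In particular, closed Kusuoka sets are exact.
\end{proposition}

\begin{proof}
On a finite space $\cD$ is compact. On any other space, a distortion $g$ whose restriction lies in $\Gamma$ satisfies
\[
|g(t)-g(s)|\le g(P(A))\le\rho(\ind_A)\quad\text{whenever }|t-s|\le P(A),
\]
and $\rho(\ind_A)\to0$ as $P(A)\to0$. By the Arzel\`a--Ascoli theorem, $\Gamma$ is relatively compact in $\cD$ in this case too.

For bounded $Z$ the map $g\mapsto\rho_g(Z)$ is continuous on $\cD$ by \eqref{choq}. Hence a limit $g$ of elements of $\Gamma$ satisfies $\rho_g(Z)\le\rho(Z)$ for bounded $Z$. Truncation extends this to $\Z$, by monotone convergence in \eqref{choq} and continuity of $\rho$. So $\Gamma$ is compact. Finally, coherence of $\rho_g$ gives
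\begin{equation}\label{equi}
|\rho_g(Z)-\rho_g(Z')|\le\rho(|Z-Z'|),\qquad g\in\Gamma.
\end{equation}
Taking for $Z'$ the truncations of $Z$ shows that $g\mapsto\rho_g(Z)$ is a uniform limit of continuous functions on $\Gamma$.
\end{proof}

A single random variable tests $g$ only at the probabilities of nested events.

\begin{definition}
A finite set $C\subset(0,1)$ is a {\rm chain} if there are nested events $A_c$, $c\in C$, with $P(A_c)=c$. For $y\in\bbr_+^C$ we then put $Z_{C,y}:=\sum_{c\in C}y_c\ind_{A_c}$.
\end{definition}

By \eqref{choq},
\begin{equation}\label{test}
\rho_g(Z_{C,y})=\sum_{c\in C}y_c\,g(c).
\end{equation}
On a finite space, an ordering $\pi$ of the atoms defines the chain
\[
C_\pi:=\{t_1(\pi),\dots,t_{n-1}(\pi)\},\qquad t_k(\pi):=p_{\pi(1)}+\dots+p_{\pi(k)} .
\]
We write $Z_{\pi,y}:=\sum_{k=1}^{n-1}y_k\ind_{\{\pi(1),\dots,\pi(k)\}}$ for $y\in\bbr_+^{n-1}$. Up to an additive constant, every random variable has this form.

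\begin{remark}\label{rem:generic}
Let the space be finite and $\rho$ representable. The convex function
\[
y\mapsto\rho(Z_{\pi,y})=\max_{g\in\Gamma}\sum_ky_k\,g(t_k(\pi))
\]
is differentiable on a dense set of strictly positive vectors $y$. For these $y$ we call $Z_{\pi,y}$ \emph{generic}. At a generic variable all maximizers $g\in\Gamma$ agree on $C_\pi$, since their values there form the gradient. By \eqref{equi}, a subset of $\Gamma$ that contains a maximizer for each generic variable is a Kusuoka set.
\end{remark}

The nonatomic case of the next proposition, and the use of Mazur's theorem to prove it, are due to Pichler and Shapiro \cite{PS}. We include a short proof in the present notation.

\begin{proposition}\label{pr:pos}
Let the space be nonatomic, or finite with equal probabilities. Then every representable $\rho$ has a Kusuoka set $G_0$ which is contained in all its exact Kusuoka sets.
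\end{proposition}

\begin{proof}
In the finite case $R=C_\pi\cup\{0,1\}$. So the maximizer at each generic variable is unique, and we let $G_0$ consist of these maximizers.

In the nonatomic case let $U$ be uniformly distributed on $[0,1]$. For a strictly positive $f\in C[0,1]$ put $Z_f:=\int_U^1f(t)\,dt$, so that $\rho_g(Z_f)=\int_0^1gf\,dt$. By Mazur's theorem \cite{Mazur}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set. Apply this to $f\mapsto\max_{g\in\Gamma}\int_0^1gf\,dt$ on $C[0,1]$. At a strictly positive point of differentiability the maximizer is unique, so it lies in every exact Kusuoka set. Let $G_0$ consist of these maximizers.

The functional $\sup_{g\in G_0}\rho_g$ agrees with $\rho$ at the corresponding variables $Z_f+a$, $a\in\bbr$. Every $Z\in\Z$ has the law of $F_Z^{-1}(1-U)$, which is an $L_p$ limit of such variables. By \eqref{equi} and law invariance, $G_0$ is a Kusuoka set.
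\end{proof}

All our counterexamples are built from the distortion
\[
H(t):=2t-t^2 .
\]

\begin{proposition}\label{pr:neg}
Suppose that the space has an atom and is not finite with equal probabilities. Then $\rho_H$ has a continuum of pairwise disjoint closed Kusuoka sets, none of which has a proper closed subset that is a Kusuoka set.
\end{proposition}

\begin{proof}
Let $A$ be an atom of the largest probability $a$. The space has a smaller atom or a nonatomic part, so there is an event $B$, disjoint from $A$, with $0<b:=P(B)<a$. Put $\delta:=b(a-b)/2$ and
\[
G_s:=\Big\{g\in\cD:\ g\le H,\ \sup_R\,(H-g)=s\Big\},\qquad s\in[0,\delta].
\]
These are pairwise disjoint closed subsets of $\Gamma(\rho_H)$. We show that each is a Kusuoka set.

Fix $Z\in\Z$, let $z_0$ be its value on $A$, and put $S:=\{Z>z_0\}$ and $u:=P(S)$. None of the numbers $P(Z>z)$ lies in $(u,u+a)$. Let
\[
\psi(t):=\max\{0,(t-u)(u+a-t)\}.
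\]
The function $H-\psi$ is $H$ with its graph over $[u,u+a]$ replaced by the chord. Hence, for $\lambda\in[0,1]$, the function $H-\lambda\psi$ is a distortion and $\rho_{H-\lambda\psi}(Z)=\rho_H(Z)$.

The set $R$ contains the points
\[
P(S\cup B)=u+P(B\setminus S),\qquad P\big((S\cup A)\setminus B\big)=u+a-P(B\cap S).
\]
One of $P(B\setminus S)$ and $P(B\cap S)$ lies in $[b/2,b]$, so $\psi\ge\delta$ at one of these points. Therefore $H-\lambda\psi\in G_s$ for a suitable $\lambda\in[0,1]$. Thus $G_s$ is a Kusuoka set.

By Proposition~\ref{pr:compact}, the maximizers for a given $Z$ in a closed Kusuoka set form a nonempty compact set. So the intersection of a nested family of closed Kusuoka sets is a Kusuoka set. Zorn's lemma now gives, inside each $G_s$, a closed Kusuoka set that is minimal under inclusion.
\end{proof}

The closure of the set $G_0$ of Proposition~\ref{pr:pos} is a Kusuoka set contained in all closed ones. The two propositions therefore give the first classification.

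\begin{theorem}\label{th:closed}
Every representable risk measure on $\Z$ has a smallest closed Kusuoka set if and only if the space is nonatomic or finite with equal probabilities.
\end{theorem}

These are the probability spaces called resonant in the theory of rearrangements (cf.~\cite[Chapter 2]{BS}).

\section{Uniqueness of nondominated Kusuoka sets}
\label{sec:nondom}

The elements of the sets $G_s$ above are all dominated by $H$, and $\{H\}$ is itself a Kusuoka set of $\rho_H$. So there is still a natural best representation in that example. We now ask whether a best representation exists in general.

The pointwise order on $\cD$ is the majorization order of \cite[Definition 4.2]{PS}, tested at the points of $R$. We have $g\le g'$ if and only if $\rho_g\le\rho_{g'}$ on $\Z$. So every order under which mixtures are monotone, such as first order dominance of the mixing measures, implies this one.

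\begin{definition}
Let $\rho$ be representable. An element of $\Gamma(\rho)$ is {\rm nondominated} if it is maximal in $\Gamma(\rho)$ for the pointwise order. A Kusuoka set is {\rm efficient} if it is exact and its elements are nondominated. We denote by $\kappa(\rho)$ the least cardinality of a finite Kusuoka set, with $\kappa(\rho)=\infty$ if there is none.
\end{definition}

Every $g\in\Gamma$ lies below a nondominated element. To find one, take a sequence $(r_k)$ dense in $R$ and maximize $\sum_k2^{-k}g'(r_k)$ over the compact set $\{g'\in\Gamma:g'\ge g\}$. It follows that efficient Kusuoka sets exist, and that one of them has cardinality $\kappa(\rho)$ if this number is finite.

Consider the following condition on the probability space.
\begin{itemize}
\item[(U)] The space is nonatomic, or it consists of two atoms, or it is finite with probabilities proportional, in some order, to $(1,\dots,1)$ or to $(1,\dots,1,2)$.
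\end{itemize}

\begin{proposition}\label{pr:posU}
Under condition {\rm(U)}, the intersection of all efficient Kusuoka sets of a representable risk measure is a Kusuoka set.
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:pos} only the finite spaces with unequal probabilities remain. For those listed in (U), the set $R$ has $n+2$ points. Hence, for every $\pi$, exactly one point of $R$ lies outside $C_\pi\cup\{0,1\}$. By Remark~\ref{rem:generic}, the maximizers at a generic variable differ at this point only. They form a compact set, so there is a greatest one, and the others are dominated. Every efficient Kusuoka set therefore contains the greatest maximizer. By the same remark these greatest maximizers form a Kusuoka set.
\end{proof}

On every other space there is a chain which excludes two points of another chain. To state this, put $T(Z):=\{P(Z>z):z\in\bbr\}$.

\begin{proposition}\label{pr:obstr}
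Suppose that {\rm(U)} fails. Then there are disjoint chains $C$ and $\{r_1,r_2\}$, with $|C|\ge2$ and $r_1\ne r_2$, such that the following holds for all sufficiently small $\eta>0$ and all $Z\in\Z$. If $T(Z)$ meets $(c-\eta,c+\eta)$ for every $c\in C$, then it meets neither $(r_1-\eta,r_1+\eta)$ nor $(r_2-\eta,r_2+\eta)$.
\end{proposition}

\begin{proof}
Suppose first that the space is finite. Then $n\ge3$ and the probabilities are not all equal. We find orderings $\pi,\pi'$ with $|C_{\pi'}\setminus C_\pi|\ge2$. There are three cases, in which we describe an ordering by its first few probabilities.
\begin{itemize}
\item Three values $a<b<c$ occur. Take $\pi=(a,c,b,\dots)$ and $\pi'=(b,a,c,\dots)$. Then $b$ and $a+b$ lie in $C_{\pi'}\setminus C_\pi$.
\item Two values $a\ne b$ each occur at least twice. Take $\pi=(a,b,a,b,\dots)$ and $\pi'=(b,a,b,a,\dots)$. Then $b$ and $a+2b$ lie in $C_{\pi'}\setminus C_\pi$.
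\item The probabilities are $a,\dots,a,b$, where $b\notin\{a,2a\}$ since (U) fails. Take $\pi=(a,a,b,\dots)$ and $\pi'=(b,a,a,\dots)$. Then $b$ and $a+b$ lie in $C_{\pi'}\setminus C_\pi$.
\end{itemize}
Let $C:=C_\pi$, let $r_1,r_2$ be the two points found, and let $\eta$ be less than the smallest gap of $R$. The set $T(Z)\subset R$ has at most $n-1$ points in $(0,1)$. If it contains $C$, it therefore contains neither $r_1$ nor $r_2$.

Now suppose that the space is not finite. It has an atom. Let $a$ be the largest probability of an atom, and let $E_1,\dots,E_k$ be the atoms of probability $a$. Partition the rest of the space into events $E_{k+1},\dots,E_l$, where $l\ge k+2$, with probabilities in $(0,a)$. This is done by dividing the nonatomic part and, if there are infinitely many atoms, merging all but finitely many of them. Let $a'<a$ be the largest probability among $E_{k+1},\dots,E_l$, and put
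\[
C:=\{P(E_1\cup\dots\cup E_j):1\le j<l\}.
\]
Choose two nested events with probabilities $0<r_1<r_2<a$. Let $2\eta$ be less than $a-a'$, $r_1$, $a-r_2$ and all the numbers $P(E_j)$.

Assume that $T(Z)$ meets $(c-\eta,c+\eta)$ for every $c\in C$. The corresponding events $\{Z>z_c\}$ are nested, and they cut $\Omega$ into consecutive cells $D_1,\dots,D_l$ with $|P(D_j)-P(E_j)|<2\eta$. The first cell $D_1$ is itself an upper level set of $Z$, and $P(D_1)<a+\eta$. Up to null sets, each atom lies in one cell. The cells $D_j$ with $j>k$ have probability less than $a$, so they contain none of $E_1,\dots,E_k$. The cells with $j\le k$ have probability less than $2a$, so each contains at most one of them. Hence $D_1$ contains one of these atoms, say $E$.

An event $\{Z>z\}$ that contains $E$ has probability at least $a$. One that is disjoint from $E$ cannot contain $D_1$, so it is a subset of $D_1\setminus E$ and has probability less than $\eta$. Thus $T(Z)$ misses $[\eta,a)$, which contains both intervals around $r_1$ and $r_2$.
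\end{proof}

\paragraph{Note:} If a maximum of finitely many linear forms agrees with a linear form on a nonempty open set, then that form is one of them. So, by \eqref{test}, a finite Kusuoka set contains a separate element for each linear piece of $y\mapsto\rho(Z_{C,y})$, and the piece prescribes the values of that element on $C$.

\begin{proposition}\label{pr:negU}
Suppose that {\rm(U)} fails. Then there is a representable $\rho$ with $\kappa(\rho)<\infty$ which has a continuum of efficient Kusuoka sets of cardinality $\kappa(\rho)$.
\end{proposition}

\begin{proof}
Take $C,r_1,r_2,\eta$ from Proposition~\ref{pr:obstr} and put $d:=|C|$. We may assume that the intervals $(x-\eta,x+\eta)$, $x\in C\cup\{r_1,r_2\}$, are disjoint subsets of $(0,1)$. For each such $x$ choose a smooth function $\phi_x\ge0$ with $\phi_x(x)=1$ and compact support in its interval. Put $\Phi:=\sum_{c\in C}\phi_c$ and $\Psi:=\phi_{r_1}-\phi_{r_2}$, and define
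\begin{align*}
g^s&:=H+\e s\Psi, && s\in[-1,1],\\
g^{c,j}&:=H+\e\big(j\Phi-2dj^2\phi_c+(-1)^j\Psi\big), && c\in C,\ j\in\{1,2\}.
\end{align*}
Since $H''=-2$, all these functions are concave for a small fixed $\e>0$. They agree with $H$ near $0$ and $1$, so they are distortions. Let
\begin{equation}\label{rhos}
\rho:=\max\Big\{\rho_{g^s},\ \max_{c,j}\rho_{g^{c,j}}\Big\}.
\end{equation}

We show first that $\rho$ does not depend on $s$. For $Z\in\Z$ put
\[
y_x:=\int_{\bbr}\phi_x\big(P(Z>z)\big)\,dz,\qquad Y:=\sum_{c\in C}y_c,\qquad \Delta:=y_{r_1}-y_{r_2}.
\]
The numbers $y_x$ are finite and nonnegative, and
\begin{equation}\label{forms}
\frac{\rho_{g^s}(Z)-\rho_H(Z)}{\e}=s\Delta,\qquad
\frac{\rho_{g^{c,j}}(Z)-\rho_H(Z)}{\e}=jY-2dj^2y_c+(-1)^j\Delta .
\end{equation}
If $y_c>0$ for all $c\in C$, then $\Delta=0$ by Proposition~\ref{pr:obstr}. If $y_c=0$ for some $c$, then for one of $j=1,2$ the second expression is at least $|\Delta|\ge s\Delta$. In both cases $s$ has no effect on the maximum \eqref{rhos}.

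Next we show that $\kappa(\rho)=2d+1$. For $Z=Z_{C,y}$ the numbers $y_c$ just defined are the coordinates of $y$, and $\Delta=0$. The expressions in \eqref{forms} become the linear forms $0$ and $jY-2dj^2y_c$. Each of them is the strict maximum at some strictly positive $y$:
\begin{itemize}
\item If all coordinates are equal, then $jY-2dj^2y_c=(j-2j^2)Y<0$, so the zero form is the strict maximum.
\item Given $(c,j)$, let $Y=1$ and $y_c=1/(4dj)$, and let the other coordinates be equal. These exceed $1/d$, so the forms indexed by $c'\ne c$ are negative. The form indexed by $(c,i)$ has the value $i-i^2/(2j)$. This is uniquely maximized at $i=j$, where it is positive.
\end{itemize}
Hence there are $2d+1$ linear pieces, and $\kappa(\rho)=2d+1$.

Finally choose nondominated elements $\bar g^s\ge g^s$ and $\bar g^{c,j}\ge g^{c,j}$ of $\Gamma(\rho)$. For every $s$, the element $\bar g^s$ and the $2d$ elements $\bar g^{c,j}$ form an efficient Kusuoka set of cardinality $\kappa(\rho)$. For $Z=Z_{\{r_1,r_2\},(1,1)}$ all expressions in \eqref{forms} vanish, so
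\[
\bar g^s(r_1)+\bar g^s(r_2)\le\rho(Z)=g^s(r_1)+g^s(r_2).
\]
Therefore $\bar g^s(r_1)=g^s(r_1)=H(r_1)+\e s$, and different values of $s$ give different sets.
\end{proof}

\begin{theorem}\label{th:eff}
The following are equivalent.
\begin{itemize}
\item[\rm(i)] The space satisfies condition {\rm(U)}.
\item[\rm(ii)] For every representable $\rho$, the intersection of all efficient Kusuoka sets is a Kusuoka set.
\item[\rm(iii)] Every representable $\rho$ with $\kappa(\rho)<\infty$ has exactly one efficient Kusuoka set of cardinality $\kappa(\rho)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:posU} shows that (i) implies (ii). Under (ii) the intersection has at least $\kappa(\rho)$ elements, so it equals every efficient Kusuoka set of that cardinality. This gives (iii). Proposition~\ref{pr:negU} shows that (iii) implies (i).
\end{proof}

\begin{example}
The probabilities $(\frac14,\frac14,\frac12)$ satisfy (U), while $(\frac15,\frac25,\frac25)$ do not. In the second case the chains $C_\pi$ are $\{\frac15,\frac35\}$, $\{\frac25,\frac35\}$ and $\{\frac25,\frac45\}$. Write $g(k/5)=H(k/5)+v_k/400$ for $k=1,\dots,4$. The construction above, with $C=\{\frac15,\frac35\}$, gives the five vectors
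\[
(-3,-1,1,1),\quad(1,-1,-3,1),\quad(-14,1,2,-1),\quad(2,1,-14,-1),\quad(0,s,0,-s).
\]
They define the same risk measure for all $s\in[-1,1]$, and no four measures represent it.
\end{example}

\section{Size of Kusuoka sets}
\label{sec:size}

We now study $\kappa(\rho)$ on finite spaces. The first construction shows that it is hard to compute. The second shows how large it can be for comonotone additive risk measures.

\subsection{Boolean formulas}

With equal probabilities there is only one chain $C_\pi$. A shortest representation is then obtained from any finite one by deleting redundant elements, which is done by linear programming (cf.~\cite[Example 3]{PS} for the nonatomic analogue). With unequal probabilities one measure can serve several chains, and a covering problem appears.

A \emph{subcube} of $\{0,1\}^m$ is a set obtained by fixing some of the coordinates. For $V\subset\{0,1\}^m$ let $D(V)$ be the least number of subcubes with union $V$. This is the least number of terms in a disjunctive normal form whose satisfying assignments are the points of $V$.

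\begin{theorem}\label{th:dnf}
Let the space be finite with $n\ge2m\ge2$ atoms, numbered so that $p_{2i-1}\ne p_{2i}$ for $i=1,\dots,m$. For every $V\subset\{0,1\}^m$ there is a representable risk measure $\rho^V$ with
\[
D(V)\le\kappa(\rho^V)\le D(V)+n-1 .
\]
If some $u\in\{0,1\}^m$ differs from every point of $V$ in at least two coordinates, then $\kappa(\rho^V)=D(V)+n-1$.
\end{theorem}

\begin{proof}
For $x\in\{0,1\}^m$ let $\pi_x$ be the natural ordering with the atoms $2i-1$ and $2i$ interchanged whenever $x_i=1$, and put $C_x:=C_{\pi_x}$. Define the \emph{blocks}
\[
B_k:=\{t_k(\pi_x):x\in\{0,1\}^m\},\qquad k=1,\dots,n-1 .
\]
They are pairwise disjoint. For $i\le m$ the block $B_{2i-1}$ has two points, one for each value of $x_i$, and the other blocks have one point. The chains $C_x$ are exactly the sets formed by choosing one point from each block. Since every $C_\pi$ has $n-1$ points, it either misses a block or equals some $C_x$.

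Let $\e>0$ be at most the square of the smallest gap of $R$. For consecutive points $r<s<t$ of $R$, the value $H(s)$ exceeds the chord over $[r,t]$ by $(s-r)(t-s)\ge\e$. Hence, for every $S\subset R\cap(0,1)$, the function $H-\e\ind_S$ is concave on $R$. It is largest at $1$, so it belongs to $\cD$. For $k=1,\dots,n-1$ and for a subcube $Q$ put
\[
b_k:=H-\e\ind_{B_k},\qquad g_Q:=H-\e\ind_{S_Q},\quad\text{where }S_Q:=\bigcup_kB_k\setminus\bigcup_{x\in Q}C_x .
\]
The chain $C_x$ misses $S_Q$ if and only if $x\in Q$.

Write $V=Q_1\cup\dots\cup Q_l$ as a union of subcubes, and let $\rho^V$ be the risk measure with Kusuoka set
\begin{equation}\label{dnfset}
\{b_1,\dots,b_{n-1},\,g_{Q_1},\dots,g_{Q_l}\}.
\end{equation}
We claim that
\begin{equation}\label{rhoV}
\rho^V(Z_{\pi,y})=
\begin{cases}
\rho_H(Z_{\pi,y})-\e\min_ky_k&\text{if $C_\pi=C_x$ for some $x\notin V$,}\\
\rho_H(Z_{\pi,y})&\text{otherwise.}
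\end{cases}
\end{equation}
All elements of \eqref{dnfset} lie below $H$. If $C_\pi$ misses $B_k$, then $b_k=H$ on $C_\pi$. If $C_\pi=C_x$ with $x\in Q_j$, then $g_{Q_j}=H$ on $C_\pi$. If $C_\pi=C_x$ with $x\notin V$, then $b_k$ falls short of $\rho_H(Z_{\pi,y})$ by exactly $\e y_k$, and each $g_{Q_j}$ falls short by at least $\e\min_ky_k$. This proves \eqref{rhoV}. In particular $\rho^V$ does not depend on the choice of the subcubes, and $\kappa(\rho^V)\le D(V)+n-1$.

Conversely, let $G$ be any finite Kusuoka set of $\rho^V$. Its elements lie below $H$. For $g\in G$ put
\[
Q(g):=\{x:g=H\text{ on }C_x\}.
\]
The condition restricts each coordinate separately, so $Q(g)$ is empty or a subcube. Taking $\pi=\pi_x$ and $y=(1,\dots,1)$ in \eqref{rhoV} shows that $x\in V$ if and only if $x\in Q(g)$ for some $g\in G$. Hence at least $D(V)$ elements of $G$ have $Q(g)\ne\emptyset$.

Now let $u$ be as in the statement. By \eqref{rhoV}, the function $y\mapsto\rho^V(Z_{\pi_u,y})$ has $n-1$ linear pieces. So $G$ contains distinct elements $g_1,\dots,g_{n-1}$ with $g_k=b_k$ on $C_u$. Suppose that $x\in Q(g_k)$. Then $g_k=H$ on $(C_u\setminus B_k)\cup(C_x\cap B_k)$. This set is a chain $C_{x'}$, where $x'$ differs from $u$ in at most one coordinate. But $x'\in Q(g_k)\subset V$, a contradiction. Thus all $Q(g_k)$ are empty, and $|G|\ge D(V)+n-1$.
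\end{proof}

\begin{remark}
Deleting redundant measures can now end far from a shortest representation. Take $V=\{0,1\}^m$ and let the subcubes in \eqref{dnfset} be its single points. None of the $2^m$ elements $g_{\{x\}}$ can be deleted, although $\rho^V=\rho_H$ and $\kappa(\rho^V)=1$.
\end{remark}

Consider the following decision problem.
\begin{itemize}
\item[(K)] The input consists of positive integer weights $w_1,\dots,w_n$ written in unary, a nonempty finite set $G\subset\cD$ for the probabilities $p_i=w_i/\sum_jw_j$, given by rational values on $R$, and an integer $k$. Decide whether $\rho:=\max_{g\in G}\rho_g$ satisfies $\kappa(\rho)\le k$.
\end{itemize}
For equal weights (K) is solvable in polynomial time, as noted above. We use the theorem of Umans that it is $\Sigma_2^{\rm p}$-complete to decide whether a given disjunctive normal form has an equivalent one with at most $k$ terms (\cite{Umans}; see also \cite{SU,UVS}). Here $\Sigma_2^{\rm p}={\rm NP}^{\rm NP}$ is the second level of the polynomial hierarchy, which contains both NP and coNP.

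\begin{cor}\label{cor:hard}
Problem {\rm(K)} is $\Sigma_2^{\rm p}$-complete. For any two fixed distinct positive integers $a$ and $b$, it remains so when all weights belong to $\{a,b\}$.
\end{cor}

\begin{proof}
Let a disjunctive normal form with satisfying set $V'\subset\{0,1\}^{m-2}$ be given. Put $V:=V'\times\{(1,1)\}$. Then $D(V)=D(V')$, and $u=0$ satisfies the condition in Theorem~\ref{th:dnf}. Take $n=2m$ atoms with weights $a,b,a,b,\dots$ and $\e=(m(a+b))^{-2}$. The set \eqref{dnfset} is computed from the given terms in polynomial time, and $D(V')\le k$ if and only if $\kappa(\rho^V)\le k+n-1$. This proves hardness.

For membership in $\Sigma_2^{\rm p}$ we may assume $k<|G|$. Since the weights are unary, $R$ can be listed in polynomial time. By \eqref{test} and separation, an element $g\in\cD$ lies in $\Gamma(\rho)$ if and only if
\begin{equation}\label{poly}
g|_{C_\pi}\in{\rm conv}\{g'|_{C_\pi}:g'\in G\}-\bbr_+^{C_\pi}\qquad\text{for all }\pi .
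\end{equation}
For a rational polyhedron, the bit size needed for a single defining inequality and the bit size needed for a single generating point or ray bound each other up to a factor polynomial in the dimension \cite[Theorem 10.2]{Schrijver}. Apply this first to the polyhedra in \eqref{poly} and then to the polytope $\Gamma(\rho)$. It follows that the vertices of $\Gamma(\rho)$ have polynomial bit size.

In a finite Kusuoka set, each element $g$ can be replaced by a vertex of the smallest face of $\Gamma(\rho)$ containing $g$. Indeed, this vertex maximizes every affine function on $\Gamma(\rho)$ that $g$ maximizes. Hence $\kappa(\rho)\le k$ if and only if \emph{there exists} a set $G'\subset\cD$ of at most $k$ vectors of polynomial bit size such that, \emph{for all} $\pi$, the sets $G$ and $G'$ give the same polyhedron in \eqref{poly}. For given $G'$ and $\pi$ this is checked in polynomial time by linear programming.
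\end{proof}

\subsection{Comonotone additive risk measures}

A risk measure is \emph{comonotone additive} if $\rho(Z+Z')=\rho(Z)+\rho(Z')$ whenever $Z$ and $Z'$ are nondecreasing functions of a common random variable. On a nonatomic space a representable risk measure with this property is a single mixture \cite{Kusuoka,Shapiro}, and its smallest closed Kusuoka set is a singleton \cite[Corollary 2.2]{PS}. On finite spaces one has the following bound.

\begin{proposition}\label{pr:upper}
Let the space be finite, and let $\rho$ be representable and comonotone additive. Then $\kappa(\rho)$ is at most the number of different chains $C_\pi$. In particular $\kappa(\rho)\le n!$, and $\kappa(\rho)=1$ if the probabilities are equal.
\end{proposition}

\begin{proof}
Fix $\pi$ and put $A_k:=\{\pi(1),\dots,\pi(k)\}$. Let $g\in\Gamma$ be a maximizer for $\sum_{k<n}\ind_{A_k}$. Then $\sum_kg(t_k(\pi))=\sum_k\rho(\ind_{A_k})$, while $g(t_k(\pi))\le\rho(\ind_{A_k})$ for each $k$. So equality holds term by term, and $\rho_g(Z_{\pi,y})=\rho(Z_{\pi,y})$ for all $y\ge0$. By law invariance the same $g$ serves every ordering with the same chain.
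\end{proof}

The bound $n!$ is asymptotically attained, even for probabilities arbitrarily close to equal ones (let $M\to\infty$ below).

\begin{theorem}\label{th:fact}
There is an absolute constant $K$ with the following property. Let $n\ge5$ and $M\ge11n^2$ be integers, and put
\[
w_i:=(M+i)^2,\qquad W:=\sum_{i=1}^nw_i,\qquad p_i:=w_i/W .
\]
On this space there is a representable, comonotone additive risk measure $\rho$ with
\begin{equation}\label{cap}
\rho(\ind_A)=2P(A)-P(A)^2+2\Big(P(A)-\frac{|A|}n\Big)^2,
\end{equation}
where $|A|$ is the number of atoms in $A$, and
\[
(1-K/n)\,n!\le\kappa(\rho)\le n! .
\]
Moreover, the lower bound holds for the cardinality of every finite $G\subset\cD$ such that
\begin{equation}\label{tol}
\Big|\rho(Z)-\max_{g\in G}\rho_g(Z)\Big|\le\tau:=\frac1{2nW^2}\qquad\text{whenever }0\le Z\le1 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The risk measure.} The ratio of any two weights is at most $(1+n/M)^2\le1+3n/M$, so $|np_i-1|\le3n/M$. Hence, for every event $A$,
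\[
\Big|P(A)-\frac{|A|}n\Big|\le\frac12\sum_i\Big|p_i-\frac1n\Big|\le\frac{3n}{2M}<\delta:=\frac1{7n}.
\]
Thus $R$ is covered by the disjoint intervals $I_k:=[k/n-\delta,k/n+\delta]$, $k=0,\dots,n$. Define
\[
h(t):=H(t)+2(t-k/n)^2,\qquad t\in I_k .
\]
On each $I_k$ this function is convex, with $h''=2$. Let $\rho$ be given by \eqref{choq} with $h$ in place of $g$. Then \eqref{cap} holds, and $\rho(Z_{\pi,y}+a)=a+\sum_ky_kh(t_k(\pi))$. Comonotone variables have a common ordering $\pi$, so $\rho$ is comonotone additive.

To see that $\rho$ is representable, fix $\pi$. Write $t_j:=t_j(\pi)$ and $e_j:=t_j-j/n$ for $j=0,\dots,n$, where $t_0=0$ and $t_n=1$. The tangent to $h$ at $t_j$ is the affine function
\[
\ell_j(t)=H(t)+(t-t_j)^2+4e_j(t-t_j)+2e_j^2 .
\]
For $k\ne j$ we have $\theta:=|t_k-t_j|\ge1/n-2\delta=5\delta$, and therefore
\[
\ell_j(t_k)-h(t_k)\ge\theta^2-4\delta\theta-2\delta^2>0 .
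\]
So the concave function $g_\pi:=\min_j\ell_j$ agrees with $h$ at $t_0,\dots,t_n$. In particular $g_\pi(0)=0$ and $g_\pi(1)=1$. Since $g_\pi\le\ell_n\equiv1$, it is a distortion. On $I_k$ we have $g_\pi\le\ell_k\le h$. Hence $\rho_{g_\pi}\le\rho$, with equality at all $Z_{\pi,y}$, and the $n!$ functions $g_\pi$ form a Kusuoka set.

\smallskip
\emph{Orderings that share a measure.} Let $G$ satisfy \eqref{tol}. Indicator variables show that $g\le h+\tau$ on $R$ for every $g\in G$. Apply \eqref{tol} to $Z_{\pi,y}$ with all $y_k=1/(n-1)$. This gives $g\in G$ with $\sum_{k=1}^{n-1}(g-h)(t_k(\pi))\ge-(n-1)\tau$, and hence
\[
g(t_k(\pi))\ge h(t_k(\pi))-(2n-3)\tau,\qquad k=1,\dots,n-1 .
\]
We say that such a $g$ \emph{serves} $\pi$. If $g$ serves both $\pi$ and $\pi'$, then for every $k$
\begin{equation}\label{adj}
\text{no point of $R$ lies strictly between $t_k(\pi)$ and $t_k(\pi')$.}
\end{equation}
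Indeed, suppose that $r\in R$ and $t:=t_k(\pi)<r<t':=t_k(\pi')$. These three points are multiples of $1/W$ in $I_k$. Concavity of $g$ and the identity $h''=2$ give
\[
g(r)\ge h(r)+(r-t)(t'-r)-(2n-3)\tau\ge h(r)+3\tau,
\]
which contradicts $g\le h+\tau$.

\smallskip
\emph{Typical orderings.} Call $S\subset\{1,\dots,n\}$ \emph{spreadable} if it contains elements $i<j$ such that $i-1$ and $j+1$ belong to $\{1,\dots,n\}\setminus S$. Replacing $i,j$ by $i-1,j+1$ increases the total weight of $S$ by $2(j-i+1)\in(0,2n]$. Call an ordering $\pi$ \emph{typical} if
\begin{itemize}
\item[(a)] $\{\pi(1),\dots,\pi(k)\}$ is spreadable for $2\le k\le n-2$,
\item[(b)] $|\pi(1)-\pi(2)|>1$ and $|\pi(n-1)-\pi(n)|>1$,
\item[(c)] $\pi(1)+\pi(2)\ne\pi(n-1)+\pi(n)$.
\end{itemize}
We claim that typical orderings $\pi,\pi'$ which satisfy \eqref{adj} for all $k$ are equal. Put $s_k:=Wt_k(\pi)$ and $s'_k:=Wt_k(\pi')$. Applying (a) to the ordering with the smaller of these two sums, we get from \eqref{adj} that
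\[
|s_k-s_k'|\le2n,\qquad 2\le k\le n-2 .
\]
Hence $|w_{\pi(k)}-w_{\pi'(k)}|\le4n$ for $3\le k\le n-2$. Distinct weights differ by more than $2M$, so $\pi(k)=\pi'(k)$ for these $k$. Both orderings therefore use the same four atoms in the first two and last two positions.

Next,
\[
s_2=2M^2+2M\big(\pi(1)+\pi(2)\big)+\pi(1)^2+\pi(2)^2,
\]
and similarly for $s_2'$. As $2M>2n^2+2n$, the inequality $|s_2-s_2'|\le2n$ forces $\pi(1)+\pi(2)=\pi'(1)+\pi'(2)$. Two pairs with the same sum are equal or disjoint, and (c) excludes the second possibility. So the first pairs agree as sets, and hence so do the last pairs. If $\pi(1)\ne\pi'(1)$, then by (b) some $p_i$ lies strictly between $t_1(\pi)$ and $t_1(\pi')$, contrary to \eqref{adj}. The same argument with the points $1-p_i$ and $k=n-1$ gives $\pi(n)=\pi'(n)$. This proves the claim. Thus $|G|$ is at least the number of typical orderings.

\smallskip
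\emph{Counting.} Choose $\pi$ uniformly at random. Condition (b) fails with probability at most $4/n$. Given $\pi(1)$, $\pi(2)$ and $\pi(n-1)$, at most one value of $\pi(n)$ violates (c), so (c) fails with probability at most $1/(n-3)$.

For (a), remove from a $k$-element set $S$ its longest initial run $\{1,2,\dots\}$ and its longest final run $\{\dots,n-1,n\}$, either of which may be empty. If two or more elements remain, the least and the greatest of them show that $S$ is spreadable. A set that is not spreadable therefore consists of an initial and a final run of total length $k-1$, together with one further element. There are at most $k(n-k+1)$ such sets. Hence (a) fails with probability at most
\[
\sum_{k=2}^{n-2}k(n-k+1)\binom nk^{-1}.
\]
The terms $k=2$ and $k=n-2$ add up to at most $10/n$. The terms $k=3$ and $k=n-3$ are at most $4n/\binom n3$, and the remaining ones are at most $n^2/\binom n4$. So the sum is $O(1/n)$, and at least $(1-K/n)\,n!$ orderings are typical.
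\end{proof}

\begin{remark}
For $M=11n^2$ the probabilities have a common denominator of order $n^5$, and the tolerance $\tau$ is of order $n^{-11}$. The lower bound thus does not rely on exponentially small differences. It does require a small tolerance: since $0\le h-H\le2\delta^2$, the single distortion $H$ approximates $\rho$ within $2/(49n^2)$ on variables with values in $[0,1]$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

With indistinguishable measures identified, the uniqueness theorem of Pichler and Shapiro extends from nonatomic spaces to finite spaces with equal probabilities, and to no others. Restricting attention to exact representations by nondominated measures adds the two-point spaces and the spaces with probabilities proportional to $(1,\dots,1,2)$. On every remaining space some representable risk measure has a continuum of shortest representations by nondominated measures.

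The reason is that a random variable tests a mixing measure only along one family of nested events, and with unequal atoms different families test different levels. Choosing a representation is then a covering problem. On finite spaces this problem contains the minimization of disjunctive normal forms, and even a comonotone additive risk measure can require a separate mixing measure for almost every ordering of the scenarios.

\end{document}
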